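\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Klin}{K_{\mathrm{lin}}}
\newcommand{\Blk}{\mathrm{Blk}}
\newcommand{\Seg}{\mathrm{Seg}}
\newcommand{\Ver}{\mathrm{Ver}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{The price of accuracy for kernel approximation on algebraic varieties}
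\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random features approximate a smooth kernel on a variety $V$ of moderate degree to error $\eps$ with rank roughly $\dim V/\eps^2$. We ask whether arbitrary feature maps can do better, and show that the answer depends on both the kernel and the variety. For inner products and squared distances between block-sparse vectors, or between sufficiently elongated rank-one matrices, the optimal rank is $\Theta(\dim V/\eps)$. The gain requires nonlinear features and indefinite approximations: the best positive semidefinite approximation of a positive semidefinite kernel can have polynomially larger rank than the best indefinite one. In contrast, on square rank-one matrices of large dimension, every nonconstant analytic isotropic kernel requires rank $\dim V/\eps^2$, up to a factor $\log^4(1/\eps)$. The same holds on a linear space for every such kernel that is not affine in the squared distance. The lower bounds make no assumption on the features.
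\end{abstract}

\section{Introduction}\label{sec:intro}

For a kernel $K$ on a domain $\cX$, let $\rank_\eps(K,\cX)$ be the least $r$ for which some maps $\phi,\psi:\cX\to\R^r$ satisfy
\begin{equation}\label{eq:def}
\sup_{x,y\in\cX}|K(x,y)-\ip{\phi(x)}{\psi(y)}|\leq\eps .
\end{equation}
This number governs the cost of any algorithm that replaces $K$ by explicit features. Altschuler and Parrilo~\cite{AP} studied it when $\cX$ is the part of a real algebraic variety $V\subset\R^d$ inside the unit ball, as happens for sparse or low-rank data. They proved two upper bounds.
\begin{itemize}
\item \underline{The high-precision rate} is $\deg V\cdot O(\log 1/\eps)^{\dim V}$, for analytic isotropic kernels.
\item \underline{The high-dimensional rate} is, up to a logarithmic factor,
\begin{equation}\label{eq:rate}
\dim V/\eps^2,
\end{equation}
for positive definite translation-invariant kernels, when $\deg V\leq e^{\dim V}$.
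\end{itemize}
Only the second rate is useful when $\dim V$ is large. It is also the rate at which random projections preserve inner products on the standard example varieties.

\paragraph*{Key issue: accuracy dependence.} Each factor in~\eqref{eq:rate} is easy to justify by itself. A $k$-dimensional ball forces rank $k$, and many orthogonal points force rank $1/\eps^2$. Their \emph{product}, however, comes from a union bound in the analysis of random sampling. A feature map designed for the variety need not pay for that union bound. Can it achieve a smaller power of $1/\eps$ while staying linear in $\dim V$?

\subsection{Contribution: two exponents}

We determine the optimal power of $1/\eps$ for basic families of varieties. In some cases it is $1$, and in the others it is $2$.

\begin{theorem}[Informal version of main results]
Fix a small $\eps$, and let all dimensions be large.
\begin{itemize}
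\item \underline{Exponent one (Theorems~\ref{thm:block} and~\ref{thm:tall}).} On block-sparse vectors, and on rank-one matrices of large aspect ratio, the kernels $\ip xy$ and $\|x-y\|^2$ have $\eps$-rank $\Theta(\dim V/\eps)$.
\item \underline{Exponent two (Theorem~\ref{thm:lower}).} Let $K(x,y)=f(\|x-y\|^2)$ with $f$ analytic. The $\eps$-rank is
\[
\Omega\left(\frac{\dim V}{\eps^2\log^4(1/\eps)}\right)
\]
on square rank-one matrices unless $f$ is constant, and on linear spaces unless $f$ is affine.
\item \underline{Positivity (Theorem~\ref{thm:psd}).} On block-sparse vectors, positive semidefinite (PSD) approximations of $\ip xy$ need rank $\dim V/\eps^2$, up to a power of $\log(\dim V/\eps)$.
\end{itemize}
\end{theorem}

\paragraph*{Remarks.}
\begin{description}
\item \emph{The rate~\eqref{eq:rate} is forced by dimension alone.} The lower bound holds on a variety of degree one, and for every fixed analytic isotropic kernel that is positive definite in all dimensions. So for none of these kernels can the high-dimensional theorem of~\cite{AP} be improved by more than logarithms.
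\item \emph{Exact and approximate factorizations behave differently.} By~\cite[\S3.1]{AP}, a PSD polynomial kernel on a variety has an optimal exact factorization that is symmetric and polynomial of the same degree. For approximate factorizations, either restriction can cost a factor of nearly $1/\eps$.
\item \emph{What is not sharp.} The first bullet is sharp up to constants. We do not know whether the logarithms in the other two are needed, or at which aspect ratio the exponent changes.
\end{description}

\subsection{Techniques}

\paragraph*{Exponent one.} Hash two vectors into a common space so that an $\eps$ fraction of their coordinates collide. The collisions contribute only $O(\eps)$ to the inner product, provided both vectors are flat. No linear map flattens a whole Euclidean ball in proportional dimension. However, two different nonlinear maps can do so while preserving inner products exactly. This handles block-sparse vectors. For rank-one matrices, we replace hashing by the wedge product, and use the notion of flatness that controls its error term.

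\paragraph*{Exponent two.} The essential case is the kernel $\ip xy\ip uv$. We first make an arbitrary approximation Lipschitz without increasing its rank. The multilinear part of its error is then a tensor with four slots. Correlating two slots bounds the pairing of this tensor with a class of test tensors. No single choice of slots gives a large enough class. The main step shows that each test tensor we need splits into two pieces, which are handled by two different choices.

\subsection{Related work}

\paragraph*{Upper bounds.} Work following~\cite{AP} includes sketching bounds for algebraic sets~\cite{ZK}, entrywise approximation of function-generated matrices~\cite{Bud}, and Fourier features on manifolds~\cite{DD}. These use random sampling or projection, and so depend quadratically on $1/\eps$. Alon and Klartag~\cite{AK} used asymmetric features, built with the volume ratio theorem and related tools, to improve the logarithm in the Johnson--Lindenstrauss lemma. Jain~\cite{Jain} recently matched their bound with a single linear map. Thus linear PSD approximations are optimal for worst-case sets of given cardinality. Our results show that they are far from optimal on natural varieties.

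\paragraph*{Lower bounds.} Counting arguments~\cite{LN,AK} show that some finite sets are hard, but do not identify a hard domain. For a given kernel the usual tool is Alon's theorem on perturbed identity matrices~\cite{Alon}, as in~\cite{MSW}. Applied to a spherical code, it gives about $k\eps^{-2+2/j}$ for $\ip xy^j$ on $\R^k$. For $j=2$ this is $k/\eps$, and Theorem~\ref{thm:lower} raises it to $k/\eps^2$ up to logarithms. When the features of a matrix are required to be linear, the problem concerns widths of Schatten classes~\cite{HPV}. Theorem~\ref{thm:tall} shows that bounds for linear features do not transfer to general ones automatically.

\paragraph*{Borrowed ideas.} Proposition~\ref{prop:lift} adapts the threefold Kashin splitting, a classical route to Grothendieck's inequality~\cite[Ch.~7]{PisF}. Hashing by a code appears in~\cite{KN}. Closest to our use of it, Malykhin and Ryutin~\cite{MR} approximate flat block vectors in mixed norms using designs. Exterior powers are used in a related way by Hrube\v s~\cite{Hru}, and the same combinatorial pattern underlies coded caching~\cite{MN}. Lemma~\ref{lem:coef} is the device behind Pisier's $K$-convexity estimate~\cite[Ch.~2]{PisV}. Lemma~\ref{lem:split} was suggested by weak monotonicity of quantum entropy, in the operator form of~\cite{LKH}. Lemma~\ref{lem:linear} combines arguments from~\cite{ELP,Mau}.

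\subsection{Outline}

After preliminaries in \S\ref{sec:prelim}, we give the constructions in \S\ref{sec:one}, the general lower bound in \S\ref{sec:two}, and the lower bound for PSD approximations in \S\ref{sec:psd}. Examples are collected in \S\ref{sec:ex} and questions in \S\ref{sec:disc}.

\section{Preliminaries}\label{sec:prelim}

\underline{Notation.} The Euclidean norm is $\|\cdot\|$, with unit ball $\B^d$ and unit sphere $S^{d-1}$. For matrices, $\|\cdot\|_p$ is the Schatten norm, so $p=1,2,\infty$ give the nuclear, Frobenius and operator norms. Spaces of matrices and tensors carry the Frobenius inner product. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $0<\eps\leq1/2$.

\subsection{Kernels and varieties}

We abbreviate $\rank_\eps(K,V\cap\B^d)$ to $\rank_\eps(K,V)$, and write $\rank^+_\eps$ when $\phi=\psi$ is required in~\eqref{eq:def}. Requiring only that the approximation be symmetric, as in~\cite{AP}, at most doubles $\rank_\eps$.

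Let $\Klin(x,y)=\ip xy$ and $K_f(x,y)=f(\|x-y\|^2)$, where $f$ is always real analytic on an open interval containing $[0,4]$. If $f$ is affine and nonconstant, then $K_f$ is a nonzero multiple of $\Klin$ plus a kernel of rank at most $2$. Bounds on $\rank_\eps$ therefore pass between the two.

We consider three families of varieties.
\begin{itemize}
\item $\Blk_{n,k}\subset(\R^k)^n$ consists of the vectors with at most one nonzero block. It has dimension $k$ and degree $n$. We write $(i,u)$ for the vector with $u$ in block $i$.
\item $\Seg_{m_1,m_2}$ consists of the $m_1\times m_2$ matrices of rank at most one, where $m_1\leq m_2$. It has dimension $m_1+m_2-1$ and contains $\Blk_{m_1,m_2}$.
\item $\Ver_m$ consists of the symmetric $m\times m$ matrices of rank at most one. It has dimension $m$.
\end{itemize}

\subsection{Convex geometry}

Below, a \emph{body} is an origin-symmetric compact convex set with nonempty interior, and $D^\circ$ is the polar of $D$. We use the bounds $(2/\sqrt N)^N\leq\vol\B^N\leq(2\pi e/N)^{N/2}$, Santal\'o's inequality $\vol D\cdot\vol D^\circ\leq(\vol\B^N)^2$, and the following theorems.

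\begin{lemma}[{Volume ratio theorem \cite[Ch.~6]{PisV}}]\label{lem:vr}
Suppose a body $D\supset\B^N$ has $\vol D\leq A^N\vol\B^N$. With probability at least $1-2^{-N}$, a uniformly random subspace $F$ of codimension $j\geq1$ satisfies $D\cap F\subset(CA)^{N/j}\B^N$.
\end{lemma}

\begin{lemma}[{Pisier's regular ellipsoid \cite[Ch.~7]{PisV}}]\label{lem:pisier}
Every body $D\subset\R^r$ has an invertible linear image $D'$ such that, for every $t\geq1$, both $D'$ and $(D')^\circ$ can be covered by at most $e^{Cr/t}$ Euclidean balls of radius $t$.
\end{lemma}

\begin{lemma}[{Krein--Krasnosel'skii--Milman \cite[Ch.~II]{Pin}}]\label{lem:kkm}
If $W,F$ are finite-dimensional subspaces of a normed space and $\dim W>\dim F$, then some unit vector in $W$ is at distance $1$ from $F$.
\end{lemma}

\subsection{Gaussian analysis}\label{ssec:gauss}

\paragraph*{Concentration.} For a standard Gaussian vector $z$ and a closed set $G$, Talagrand's transport inequality~\cite{Tal} gives
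\begin{equation}\label{eq:tal}
\E\dist(z,G)^2\leq2\log\big(1/\mathbb P[z\in G]\big).
\end{equation}

\paragraph*{Mehler's formula.} Let $\alpha,\beta$ be bounded measurable maps from $\R^m$ to a Hilbert space, and let $\|Q\|_\infty\leq1$. For $s\in[-1,1]$, let $\E_s$ refer to jointly Gaussian standard vectors $u,v$ with $\E uv^T=sQ$. Expanding in Hermite polynomials gives
\begin{equation}\label{eq:mehler}
\E_s\ip{\alpha(u)}{\beta(v)}=\sum_{j\geq0}c_js^j,\quad
\sum_j|c_j|\leq\|\alpha\|_{L^2}\|\beta\|_{L^2},\quad
c_1=\big\langle\E_0[\ip{\alpha(u)}{\beta(v)}uv^T],Q\big\rangle .
\end{equation}

\paragraph*{Noncommutative Khintchine inequality.} For matrices $Z_i$, independent standard Gaussians $g_i$, and $p\geq2$, one has~\cite{LPP}
\begin{equation}\label{eq:nck}
\Big(\E\Big\|\sum_ig_iZ_i\Big\|_p^p\Big)^{1/p}\leq C\sqrt p\,\Big(\big\|[Z_1,Z_2,\dots]\big\|_p+\big\|[Z_1^T,Z_2^T,\dots]\big\|_p\Big).
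\end{equation}

\subsection{Standard approach: random projection}\label{ssec:standard}

Let $w(T)$ denote Gaussian width. If $T$ lies in the unit ball of a Hilbert space, then a Gaussian map into $C(1+w(T)^2)/\eps^2$ dimensions preserves all squared norms on $T$ to within $\eps$, with positive probability~\cite{KM}. By the Sudakov--Fernique inequality, an $A$-Lipschitz map multiplies width by at most $A$. Hence, by polarization, if $K(x,y)=\ip{a(x)}{b(y)}$ for bounded Lipschitz maps $a,b$, then
\begin{equation}\label{eq:standard}
\rank_\eps(K,\cX)=O\big((1+w(\cX)^2)/\eps^2\big).
\end{equation}
This applies to $\Klin$. It also applies, with a constant depending only on $f$, when $K_f$ is PSD or $f$ is a polynomial. We have $w(\cX)^2=O(\dim V)$ for linear spaces, for $\Seg_{m_1,m_2}$ and $\Ver_m$, and for $\Blk_{n,k}$ when $\log n\leq k$.

\section{Kernel approximation over a variety: the $1/\eps$ regime}\label{sec:one}

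This section improves~\eqref{eq:standard} by a factor $1/\eps$ on two families of varieties.

\begin{theorem}[Block-sparse vectors]\label{thm:block}
For all $n,k,\eps$,
\[
c\,k\min\Big\{n,\frac1\eps\Big\}\leq\rank_\eps(\Klin,\Blk_{n,k})\leq C\Big(\frac k\eps+\frac{\log n}{\eps^2}\Big).
\]
In particular, the rank is $\Theta(k/\eps)$ when $1/\eps\leq n\leq e^{\eps k}$.
\end{theorem}

\begin{theorem}[Elongated rank-one matrices]\label{thm:tall}
For all $m_1\leq m_2$ and all $\eps$,
\[
c\,m_2\min\Big\{m_1,\frac1\eps\Big\}\leq\rank_\eps(\Klin,\Seg_{m_1,m_2})\leq\frac{Cm_2}\eps+m_1\eps^{-C/\eps}.
\]
In particular, the rank is $\Theta(m_2/\eps)$ when $m_1\geq1/\eps$ and $m_2/m_1\geq\eps^{-C/\eps}$.
\end{theorem}

Both constructions begin by moving a Euclidean ball into a prescribed body.

\begin{prop}[Exact lifting]\label{prop:lift}
There is a universal constant $C_0$ with the following property. Let $N\geq3k$, and let $\cC\subset\B^N$ be a body with $\vol\cC\geq N^{-N/2}$. Then there are maps $g,h:\B^k\to C_0\cC$ such that $\ip{g(u)}{h(v)}=\ip uv$ for all $u,v\in\B^k$.
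\end{prop}
\begin{proof}
The body $\cC^\circ$ contains $\B^N$, and $\vol\cC^\circ\leq(2\pi e)^{N/2}\vol\B^N$ by Santal\'o's inequality. Take a uniformly random orthogonal decomposition $\R^N=H\oplus F_1\oplus F_2$ with $\dim F_i=\lfloor N/3\rfloor\geq N/5$. By Lemma~\ref{lem:vr}, with positive probability $\cC^\circ\cap F_i^\perp\subset C_0\B^N$ for both $i$. Taking polars within $F_i^\perp$ shows that the orthogonal projection of $C_0\cC$ onto $F_i^\perp$ contains the unit ball of $F_i^\perp$.

Identify $\R^k$ with a subspace of $H$. For $u,v\in\B^k$ we can then choose $g(u)\in(u+F_1)\cap C_0\cC$ and $h(v)\in(v+F_2)\cap C_0\cC$. The identity holds because $H,F_1,F_2$ are mutually orthogonal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:block}}

\paragraph*{Construction.} Put $q=\lceil2C_0^2/\eps\rceil$ and $N=\max\{3k,\lceil6q\log n\rceil\}$. Two independent uniform words in $\{1,\dots,q\}^N$ agree in more than $2N/q$ positions with probability at most $e^{-N/(3q)}\leq n^{-2}$. So there are words $\omega_1,\dots,\omega_n$, any two of which agree in at most $2N/q$ positions. Apply Proposition~\ref{prop:lift} to the cube $\cC=N^{-1/2}[-1,1]^N$, and define features in $\R^N\otimes\R^q$ by
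\[
\phi(i,u)=\sum_{l=1}^Ng(u)_l\;e_l\otimes e_{\omega_i(l)},\qquad
\psi(j,v)=\sum_{l=1}^Nh(v)_l\;e_l\otimes e_{\omega_j(l)}.
\]
The origin may be assigned to any block.

\paragraph*{Analysis.} The rank is at most $Nq=O(k/\eps+\eps^{-2}\log n)$. If $i=j$, the inner product of the features is exactly $\ip uv$. If $i\neq j$, it is a sum of at most $2N/q$ terms of magnitude at most $C_0^2/N$, so its magnitude is at most $\eps$.

\paragraph*{Lower bound.} Put $s=\min\{n,\lceil1/\eps\rceil-1\}$, so that $s\eps<1$. Work in the space of functions on $\cX$ with the supremum norm. Given an approximation of rank $r$, let $F$ be the span of the functions $\ip{\phi(x)}{\psi(\cdot)}$. These are bounded, and $\dim F\leq r$.

Let $W$ be the $sk$-dimensional space of functions $\ip z\cdot$ with $z=(z_1,\dots,z_s,0,\dots,0)$. Such a function has norm $\max_i\|z_i\|$. If that norm is $1$, the function is a sum of $s$ functions $\Klin(x,\cdot)$ with $x\in\cX$. It is therefore within $s\eps<1$ of $F$. Lemma~\ref{lem:kkm} gives $r\geq sk$. \qed

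\subsection{Proof of Theorem~\ref{thm:tall}}

The lower bound follows from Theorem~\ref{thm:block}. For the upper bound, we must approximate $\ip xy\ip uv$ for $x,y\in\B^{m_1}$ and $u,v\in\B^{m_2}$.

Let $t\geq2$ be an integer. Let $W=\Lambda^t\R^{t^2}$, of dimension $M=\binom{t^2}t$, and put $\ell=\max\{m_1,\lceil3m_2/M\rceil\}$. Write $\iota_p$ for contraction with $p\in\R^{t^2}$, which is the adjoint of wedging with $p$. The Leibniz rule for contraction gives
\begin{equation}\label{eq:car}
\ip{p\wedge w}{q\wedge w'}=\ip pq\ip w{w'}-\ip{\iota_qw}{\iota_pw'}\qquad(w,w'\in W).
\end{equation}
The wedge products lie in a space of dimension $\binom{t^2}{t+1}\leq tM$. We will arrange for the last term of~\eqref{eq:car} to be of order $1/t$.

\paragraph*{Step 1: Flattening the long factor.} For a unit vector $p$, the map $\iota_p$ on $W$ is a partial isometry of rank $\binom{t^2-1}{t-1}=M/t\geq t^2-1$. Thus a standard Gaussian $w\in W$ satisfies $\|\iota_pw\|\leq\sqrt{M/t}+s$ except with probability $e^{-s^2/2}$. Take a union bound over a $\frac12$-net of at most $5^{t^2}$ unit vectors. It shows that $\sup_{\|p\|=1}\|\iota_pw\|\leq C\sqrt{M/t}$ with probability at least $3/4$. Also $\|w\|\geq c\sqrt M$ with probability at least $3/4$. Hence, for a universal $C_1$, the body
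\[
\cC_1=\big\{w\in W:\ \|w\|\leq1,\ \ \|\iota_pw\|\leq C_1\|p\|/\sqrt t\ \text{ for all }p\big\}
\]
contains at least half of the unit sphere. In particular, $\vol\cC_1\geq\frac12\vol\B^M\geq M^{-M/2}$.

Proposition~\ref{prop:lift} therefore applies to $\cC=\ell^{-1/2}(\cC_1)^\ell$ with $N=\ell M$ and $k=m_2$. We obtain maps $g_j,h_j:\B^{m_2}\to C_0\ell^{-1/2}\cC_1$, for $j\leq\ell$, with $\sum_j\ip{g_j(u)}{h_j(v)}=\ip uv$.

\paragraph*{Step 2: Sketching the short factor.} We claim that there are $t^2\times m_1$ matrices $G_1,\dots,G_\ell$ with
\begin{equation}\label{eq:sketch}
\frac1\ell\sum_{j=1}^\ell\big|\ip{G_jx}{G_jy}-\ip xy\big|\leq\frac Ct\qquad\text{for all }x,y\in\B^{m_1}.
\end{equation}
Take independent $N(0,t^{-2})$ entries. For fixed unit $x,y$, each summand $Y_j$ is the magnitude of an average of $t^2$ independent centered subexponential variables. Thus $\E e^{ctY_j}\leq2$, and $\mathbb P[\sum_jY_j>A\ell/t]\leq(2e^{-cA})^\ell$. Since $\ell\geq m_1$, a large constant $A$ permits a union bound over the at most $81^{m_1}$ pairs from a $\frac14$-net of the sphere. The left side of~\eqref{eq:sketch} is a seminorm in each of $x$ and $y$. Its supremum is therefore at most twice its maximum on the net, which proves the claim.

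\paragraph*{Step 3: The features.} Fix one factorization $xu^T$ of each point of the domain, with $x$ and $u$ in the unit balls, and set
\[
\phi(xu^T)=\big(G_jx\wedge g_j(u)\big)_{j\leq\ell},\qquad\psi(yv^T)=\big(G_jy\wedge h_j(v)\big)_{j\leq\ell}.
\]
By~\eqref{eq:car} and Step 1, the error is at most
\[
\frac{C_0^2}\ell\sum_j\big|\ip{G_jx}{G_jy}-\ip xy\big|+\frac{C_0^2C_1^2}{t\ell}\sum_j\|G_jx\|\|G_jy\|.
\]
The first term is $O(1/t)$ by~\eqref{eq:sketch}. So is the second, by Cauchy--Schwarz and the diagonal case of~\eqref{eq:sketch}. Choose $t=\lceil C/\eps\rceil$. The rank is at most $t\ell M\leq3tm_2+tMm_1$, and $M\leq(et)^t$. \qed

\section{Kernel approximation over a variety: the $1/\eps^2$ regime}\label{sec:two}

We now show that the gain of \S\ref{sec:one} disappears if the matrices are square or if $f$ is not affine.

\begin{theorem}[Lower bound for arbitrary features]\label{thm:lower}
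Suppose that either
\begin{enumerate}
\item[(a)] $K=K_f$ with $f$ not affine, and $V$ contains a linear subspace of dimension $m$; or
\item[(b)] $K=\Klin$ or $K=K_f$ with $f$ not constant, and $V$ is $\Seg_{m,m}$ or $\Ver_m$.
\end{enumerate}
There are $c_f,\eps_f>0$, depending only on $f$ and universal for $\Klin$, such that for all $m\geq1$ and $\eps\leq\eps_f$,
\[
\rank_\eps(K,V)\geq c_f\min\Big\{m^2,\frac m{\eps^2\log^4(1/\eps)}\Big\}.
\]
\end{theorem}

The proof takes place in Gaussian space. Write $z=(x,u)$ and $w=(y,v)$, where $x,u,y,v\in\R^m$ are independent standard Gaussians unless stated otherwise. The \emph{multilinear part} of a bounded measurable function $H(z,w)$ is the $m^2\times m^2$ matrix
\[
\bar H=\E\big[H(z,w)\,(x\otimes u)(y\otimes v)^T\big].
\]
Suppose $H=\ip{a(z)}{b(w)}$. Then $\bar H=\bar a^T\bar b$, where $\bar a=\E[a(z)(x\otimes u)^T]$, and $\|\bar a\|_2\leq\|a\|_{L^2}$ by Bessel's inequality. Consequently $\rank\bar H$ is at most the dimension of the features, and
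\begin{equation}\label{eq:bessel}
\|\bar H\|_1\leq\|a\|_{L^2}\|b\|_{L^2}.
\end{equation}
We also need~\eqref{eq:mehler} with two parameters. Let the pairs $(x,y)$ and $(u,v)$ be independent, with cross-covariances $sQ$ and $s'Q'$, where $Q,Q'$ are contractions. Then
\begin{equation}\label{eq:mehler2}
\E_{s,s'}H=\sum_{j,l\geq0}c_{jl}s^js'^l,\qquad\sum_{j,l}|c_{jl}|\leq\|a\|_{L^2}\|b\|_{L^2},\qquad c_{11}=\ip{\bar H}{Q\otimes Q'}.
\end{equation}

Call a map on $\R^{2m}$ \emph{regular} if it is $m^{-1/2}$-Lipschitz and takes values in the unit ball of a Hilbert space.

\begin{prop}[Lower bound from the multilinear part]\label{prop:core}
For each $\tau\in(0,1]$ there is $\eps_0>0$ with the following property. Let $H=\ip{a(z)}{b(w)}$ with $a,b$ regular, and suppose $\bar H=\tau_mI/m^2$ with $|\tau_m|\geq\tau$. Then for $\eps\leq\eps_0$,
\[
\rank_\eps(H,\R^{2m})\geq c\tau^2\min\Big\{m^2,\frac m{\eps^2\log^4(1/\eps)}\Big\},
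\]
where the domain is all of $\R^{2m}$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\pi(x)=x/\max\{\sqrt m,\|x\|\}$, which is the nearest point of $\B^m$ to $x/\sqrt m$. Let $\zeta(z)=(\pi(x),\pi(u))/\sqrt2$. Define a map $\gamma$ into the unit ball of $\R^{2m}$, $\Seg_{m,m}$, or $\Ver_{2m}$, respectively, by
\[
\gamma(z)=\zeta(z),\qquad\gamma(z)=\pi(x)\pi(u)^T,\qquad\gamma(z)=\zeta(z)\zeta(z)^T.
\]
Each is $2m^{-1/2}$-Lipschitz. It suffices to treat these three varieties for large $m$. Indeed, halving $m$ affects only the constant, and for bounded $m$ it is enough that the rank is at least $1$ when $\eps$ is small.

\underline{Regular features.} For a small $\rho\in(0,1)$, let $H(z,w)=K_f(\rho\gamma(z),\rho\gamma(w))$. We have $\|p-q\|^2=\ip{\alpha(p)}{\beta(q)}$, where $\alpha(p)=(\|p\|^2,1,\sqrt2p)$ and $\beta(q)=(1,\|q\|^2,-\sqrt2q)$. On the unit ball these maps are bounded by $2$ and are $3$-Lipschitz. Write $f(t)=\sum_jf_jt^j$ near $0$, and take $4\rho^2$ below the radius of convergence. Then $H$ is the inner product of
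\[
\bigoplus_j|f_j|^{1/2}\rho^j\alpha(\gamma(z))^{\otimes j}\quad\text{and}\quad\bigoplus_j\operatorname{sign}(f_j)|f_j|^{1/2}\rho^j\beta(\gamma(w))^{\otimes j}.
\]
Since $\sum_jj^2|f_j|(2\rho)^{2j}<\infty$, both maps become regular after division by a constant depending only on $f$ and $\rho$.

\underline{Multilinear part.} The function $H$ is unchanged when one orthogonal matrix acts on $x,y$ and another acts on $u,v$. So $\bar H$ commutes with all tensor products of two orthogonal matrices. These span all matrices, whence $\bar H=\tau_mI/m^2$ with $\tau_m=\tr\bar H$.

Use~\eqref{eq:mehler2} with $Q=Q'=I$. It shows that $\tau_m$ is the coefficient of $ss'$ in $F_m(s,s')=\E_{s,s'}H$, and that the $F_m$ extend to uniformly bounded holomorphic functions on the unit bidisc. By the law of large numbers, for real $s,s'$,
\[
F_m(s,s')\to f\big(2\rho^2(1-\kappa(s,s'))\big),\qquad\kappa=\frac{s+s'}2,\quad ss',\quad\frac{(s+s')^2}4
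\]
in the three cases. By Montel's theorem the mixed derivatives at the origin also converge. Thus $\tau_m$ tends to
\[
\rho^4f''(2\rho^2),\qquad-2\rho^2f'(2\rho^2),\qquad-\rho^2f'(2\rho^2),
\]
respectively. The relevant derivative of $f$ has isolated zeros, so we can fix $\rho$ to make the limit nonzero. Proposition~\ref{prop:core} now applies to a constant multiple of $H$ for all large $m$.

For $\Klin$ take $a=b=\gamma/2$. The limit of $F_m$ is then $\kappa/4$, whose mixed derivative is nonzero in the second and third cases.
\end{proof}

It remains to prove Proposition~\ref{prop:core}. For the rest of this section, $L=\log(1/\eps)\geq2$.

\subsection{Regularizing the approximation}

The features of an approximation may be discontinuous, and in any Euclidean structure their norms may grow with $m$. The next lemma removes both difficulties. It is the reason that our bound loses no factor of $\log m$.

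\begin{lemma}[Regularization]\label{lem:reg}
Let $H=\ip{a(z)}{b(w)}$ with $a,b$ regular, and suppose $H$ has an $\eps$-approximation of rank $r\leq m/\eps^2$. Then
\[
\bar H=R+\Delta+\bar E,\qquad\rank R\leq r,\qquad\|\Delta\|_1\leq C\sqrt\eps,
\]
where $|E|\leq\eps$ everywhere and $\eps^8E(z,w)$ is the inner product of a regular map of $z$ and a regular map of $w$.
\end{lemma}
\begin{proof}
Put $z^*=(-x,u)$. Replace each of $a,b,\phi,\psi$ by its odd part with respect to $*$. This preserves regularity, the error bound, and $\bar H$. Passing to a minimal factorization of $\ip\phi\psi$, we may assume that the values of $\phi$ span $\R^r$, and likewise for $\psi$.

\underline{A large set on which the features vary little.} Since $|\ip\phi\psi|\leq2$, the closed convex hull $D$ of the values of $\phi$ is a body, and $\psi$ takes values in $2D^\circ$. Replace $(\phi,\psi)$ by $(T\phi,T^{-T}\psi)$, where $T$ is the linear map from Lemma~\ref{lem:pisier}, and take $t=\eps^{-3}$ there. Then $\R^{2m}$ is covered by at most $e^{C\eps m}$ sets, on each of which $\phi$ has diameter at most $4\eps^{-3}$. The same holds for $\psi$, and both statements are trivial if $r=0$. The closure of one such set $G$ has Gaussian measure at least $e^{-C\eps m}$. By~\eqref{eq:tal},
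\[
\E\dist(z,G)^2\leq C\eps m.
\]

\underline{Projection.} Let $\Gamma$ be the closed convex hull of the points $(\eps^4\phi(z),a(z))$. It is origin-symmetric. Let $\Phi(z)=(\Phi_1(z),\Phi_2(z))$ be the point of $\Gamma$ nearest to $(0,a(z))$. Nearest-point projection is $1$-Lipschitz and fixes the origin, so $\Phi$ is regular.

For $p,q\in G$, the point $\frac12(\eps^4(\phi(p)-\phi(q)),\,a(p)-a(q))$ lies in $\Gamma$. Take $p$ near $z$ and $q$ near $z^*$, and recall that $a(z)=\frac12(a(z)-a(z^*))$. We get
\[
\|\Phi_2(z)-a(z)\|\leq2\eps+\frac{\dist(z,G)+\dist(z^*,G)}{2\sqrt m}.
\]
Hence $\|\Phi_2-a\|_{L^2}\leq C\sqrt\eps$. Construct $\Gamma'$ and $\Psi=(\Psi_1,\Psi_2)$ from $\psi,b$ in the same way.

\underline{Decomposition.} The bilinear form $\ip{p_2}{q_2}-\eps^{-8}\ip{p_1}{q_1}$ has magnitude at most $\eps$ on the generators of $\Gamma$ and $\Gamma'$, hence on $\Gamma\times\Gamma'$. Therefore
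\[
E(z,w)=\ip{\Phi_2(z)}{\Psi_2(w)}-\eps^{-8}\ip{\Phi_1(z)}{\Psi_1(w)}
\]
satisfies $|E|\leq\eps$. Moreover, $\eps^8E$ is the inner product of the regular maps $\Phi$ and $(-\Psi_1,\eps^8\Psi_2)$. Take $R=\eps^{-8}\bar\Phi_1^T\bar\Psi_1$. Take $\Delta$ to be the multilinear part of $\ip{a-\Phi_2}b+\ip{\Phi_2}{b-\Psi_2}$, and apply~\eqref{eq:bessel}.
\end{proof}

\subsection{Testing the error tensor}

Fix $E$ as in Lemma~\ref{lem:reg}. The following estimate converts the uniform bound on $E$ into bounds on $\bar E$.

\begin{lemma}[Linear coefficient]\label{lem:coef}
Let $F(s)=\sum_jc_js^j$ with $\sum_j|c_j|\leq\eps^{-8}$. If $|F|\leq\delta$ on $[-1,1]$, where $\delta\geq\eps$, then $|c_1|\leq C\delta L$.
\end{lemma}
\begin{proof}
The truncation of $F$ at degree $n=\lceil9\log_2(1/\eps)\rceil$ is bounded by $2\delta$ on $[-\frac12,\frac12]$. Bernstein's inequality for polynomials bounds its derivative at $0$ by $4n\delta$.
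\end{proof}

View an $m^2\times m^2$ matrix $Z$ as a tensor with slots $x,u,y,v$. For a set $S$ of slots, let $Z_S$ be the flattening with rows indexed by $S$ and columns by the other slots. Thus $Z_{ux}$ is $Z$ itself, up to reordering, and $Z_u$ is an $m\times m^3$ matrix.

\begin{lemma}[Admissible tests]\label{lem:test}
We have $|\ip{\bar E}Z|\leq C\eps L^2$ in each of the following cases.
\begin{enumerate}
\item[(i)] $Z=Q\otimes Q'$, where $Q,Q'$ are contractions.
\item[(ii)] $Z_u,Z_v,Z_{ux},Z_{uy}$ are contractions.
\item[(iii)] $Z_u,Z_y,Z_{ux},Z_{uv}$ are contractions.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), expand $\E_{s,s'}E$ by~\eqref{eq:mehler2}. Apply Lemma~\ref{lem:coef} first in $s$, and then in $s'$ to the coefficient of $s$.

For (ii), let $T(x,y)=\E_{u,v}[E(z,w)uv^T]$, so that
\[
\ip{\bar E}Z=\E_{x,y}\ip{T(x,y)}{Z(x,\cdot,y,\cdot)}.
\]
Fix $x,y$. By~\eqref{eq:mehler} and Lemma~\ref{lem:coef}, $|\ip TQ|\leq C\eps L$ for every contraction $Q$. That is, $\|T\|_1\leq C\eps L$.

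Next, if $\alpha$ is regular, then $\|\E_u[\alpha(x,u)u^T]\|_\infty\leq m^{-1/2}$. This follows by applying Gaussian integration by parts to $\ip h\alpha$ for each unit vector $h$. Since $\eps^8T$ is a product of two such operators, one of them transposed, $\|T\|_\infty\leq\eps^{-8}/m$. With $p=L$ and conjugate exponent $p'$, we obtain
\[
\|T\|_{p'}\leq\|T\|_1^{1-1/p}\|T\|_\infty^{1/p}\leq C\eps L\,m^{-1/p}.
\]

Now apply~\eqref{eq:nck} in $x$ and then in $y$. The four matrices that arise are the flattenings that separate $u$ from $v$, so
\[
\E\|Z(x,\cdot,y,\cdot)\|_p\leq Cp\big(\|Z_u\|_p+\|Z_v\|_p+\|Z_{ux}\|_p+\|Z_{uy}\|_p\big).
\]
Each is a contraction with squared Frobenius norm $\|Z_u\|_2^2\leq m$. Each therefore has Schatten $p$-norm at most $m^{1/p}$. H\"older's inequality completes (ii).

Case (iii) is (ii) with $y$ and $v$ exchanged. This exchange preserves the properties of $E$ that were used.
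\end{proof}

The test tensors we need come with no useful bound on either $Z_{uy}$ or $Z_{uv}$. The next lemma shows that no such bound is required.

\begin{lemma}[Splitting]\label{lem:split}
If $Z_x,Z_u,Z_y,Z_v,Z_{ux}$ are contractions, then $Z=Z'+Z''$, where $Z'/2$ satisfies (ii) and $Z''$ satisfies (iii) of Lemma~\ref{lem:test}.
\end{lemma}
\begin{proof}
Take a singular value decomposition $Z_{uy}=\sum_j\sigma_j\operatorname{vec}(A_j)\operatorname{vec}(B_j)^T$. Here $A_j$ has rows indexed by $u$ and columns by $y$, while $B_j$ has rows indexed by $x$ and columns by $v$. Both families are orthonormal. So the hypotheses on $Z_u,Z_y,Z_x,Z_v$ say that
\begin{equation}\label{eq:marg}
\sum_j\sigma_j^2A_jA_j^T,\quad\sum_j\sigma_j^2A_j^TA_j,\quad\sum_j\sigma_j^2B_jB_j^T,\quad\sum_j\sigma_j^2B_j^TB_j\quad\text{are all }\preceq I.
\end{equation}
Let $Z'$ collect the terms with $\sigma_j\leq1$, and let $Z''$ collect the rest. Partial sums also satisfy~\eqref{eq:marg}, so all one-slot flattenings of $Z'$ and $Z''$ are contractions. By construction, so is $Z'_{uy}$.

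We have $Z''_{ux}=\sum_{\sigma_j>1}\sigma_j(A_j\otimes I)(I\otimes B_j)$. Writing this as a block row times a block column gives
\[
\|Z''_{ux}\|_\infty\leq\Big\|\sum_{\sigma_j>1}\sigma_jA_jA_j^T\Big\|_\infty^{1/2}\Big\|\sum_{\sigma_j>1}\sigma_jB_j^TB_j\Big\|_\infty^{1/2}\leq1,
\]
by~\eqref{eq:marg} and $\sigma_j\leq\sigma_j^2$. The same argument applies to $Z''_{uv}=\sum_{\sigma_j>1}\sigma_jA_j\otimes B_j^T$. Finally, $\|Z'_{ux}\|_\infty\leq\|Z_{ux}\|_\infty+\|Z''_{ux}\|_\infty\leq2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}

Let $r=\rank_\eps(H,\R^{2m})$. We may assume $r\leq\min\{m^2/8,\,m/\eps^2\}$. Take $R,\Delta,E$ from Lemma~\ref{lem:reg}.

\paragraph*{Step 1: Decomposing the error.} Let $S$ range over $x,u,y,v,ux$. Lemmas~\ref{lem:test} and~\ref{lem:split} give
\[
|\ip{\bar E}Z|\leq\eta\max_S\|Z_S\|_\infty\quad\text{for all }Z,\qquad\eta=C\eps L^2.
\]
We take $C$ large enough that $\eta$ also bounds case (i) of Lemma~\ref{lem:test}. The dual of a maximum of norms is the infimal convolution of their duals. Hence
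\[
\bar E=\sum_SE^S\qquad\text{with}\qquad\sum_S\|(E^S)_S\|_1\leq\eta.
\]

\paragraph*{Step 2: Removing heavy directions.} For each single slot $S$, let $F_S\subset\R^m$ be spanned by the top $\lfloor m/4\rfloor$ left singular vectors of $(E^S)_S$. The other singular values are at most $4\eta/m$ and have sum at most $\eta$. Their squares therefore have sum at most $4\eta^2/m$.

Let $Q$ and $Q'$ be the orthogonal projections onto $(F_x+F_y)^\perp$ and $(F_u+F_v)^\perp$, and put $J=Q\otimes Q'$. Then $\tr J\geq m^2/4$, and $\|JE^SJ\|_2\leq2\eta/\sqrt m$ for each single slot $S$.

\paragraph*{Step 3: A test that annihilates the approximation.} Let $P$ be the orthogonal projection onto the column space of $JR$. Then $P=JPJ$ and $\rank P\leq r$. Also $J-P$ is an orthogonal projection with $(J-P)R=0$. By Steps 1 and 2,
\[
|\ip{\bar E}P|\leq\|E^{ux}\|_1+4\cdot\frac{2\eta}{\sqrt m}\|P\|_2\leq\eta+8\eta\sqrt{r/m}.
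\]
Moreover, $|\ip{\bar E}J|\leq\eta$ by Lemma~\ref{lem:test}(i). Pairing $\bar H=R+\Delta+\bar E$ with $J-P$ yields
\[
\frac\tau8\leq\frac{|\tau_m|\tr(J-P)}{m^2}\leq C\sqrt\eps+2\eta+8\eta\sqrt{r/m}.
\]
Choose $\eps_0$ so that $C\sqrt\eps+2\eta\leq\tau/16$ for $\eps\leq\eps_0$. Then $r\geq c\tau^2m/\eta^2$, as required. \qed

\section{Kernel approximation over a variety: the cost of positivity}\label{sec:psd}

The constructions of \S\ref{sec:one} use different features for the two arguments. This is unavoidable.

\begin{theorem}[PSD approximations]\label{thm:psd}
For all $n,k,\eps$,
\[
\rank^+_\eps(\Klin,\Blk_{n,k})\geq c\,k\min\Big\{n,\frac1{\eps^2\log^6(2k/\eps)}\Big\}.
\]
\end{theorem}

For example, take $n=\lceil\eps^{-2}\rceil$ and $k=\lceil1/\eps\rceil$. Then $\rank_\eps=\eps^{-2+o(1)}$ by Theorem~\ref{thm:block}, whereas $\rank_\eps^+=\eps^{-3+o(1)}$.

The proof shows that positivity forces the features to be almost linear on each block. Call a map $\phi:S^{k-1}\to\R^r$ \emph{$\delta$-linear} if $\|\sum_lc_l\phi(u_l)\|\leq\delta\sum_l|c_l|$ for every finite relation $\sum_lc_lu_l=0$.

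\begin{lemma}[Almost linear maps]\label{lem:linear}
If $\phi:S^{k-1}\to\R^r$ is bounded, Borel and $\delta$-linear, then some linear map $U$ satisfies $\|\phi(u)-Uu\|\leq C\delta\log(2kr)$ for all $u\in S^{k-1}$.
\end{lemma}

This is proved in Appendix~\ref{app:linear}.

\begin{proof}[Proof of Theorem~\ref{thm:psd}]
Put $L=\log(2k/\eps)$. By discarding blocks we may assume $n\leq\lceil\eps^{-2}\rceil$. We may also assume that the rank $r$ is at most $nk$, so $\log(2kr)\leq CL$. Round each input to a finite $\eps/2$-net of the sphere. This gives bounded Borel maps $\phi_i:S^{k-1}\to\R^r$ with
\[
|\ip{\phi_i(u)}{\phi_j(v)}-\delta_{ij}\ip uv|\leq2\eps.
\]

\underline{First linearization.} If $\sum_lc_lu_l=0$, then expanding the square gives $\|\sum_lc_l\phi_i(u_l)\|^2\leq2\eps(\sum_l|c_l|)^2$. By Lemma~\ref{lem:linear}, $\phi_i=U_i+\xi_i$ with $U_i$ linear and $\|\xi_i(u)\|\leq C\sqrt\eps L$. The kernel
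\[
M_{ij}(u,v)=\ip{\phi_i(u)}{\phi_j(v)}-\ip{\xi_i(u)}{\xi_j(v)}
\]
has rank at most $2r$. Its error $D_{ij}(u,v)=M_{ij}(u,v)-\delta_{ij}\ip uv$ has magnitude at most $\eta=C\eps L^2$. If $\eta>1/2$, the claim follows from the bound $r\geq ck$ in Theorem~\ref{thm:block}. So assume $\eta\leq1/2$.

\underline{Second linearization.} Fix $i,j$. Then $D_{ij}(u,v)=\ip u{\alpha(v)}+\ip{\beta(u)}v$, where $\alpha(v)=U_i^T\phi_j(v)-\delta_{ij}v$ and $\beta(u)=U_j^T\xi_i(u)$. If $\sum_lc_lu_l=0$, then
\[
\Big\langle\sum_lc_l\beta(u_l),v\Big\rangle=\sum_lc_lD_{ij}(u_l,v),
\]
so $\beta$ is $\eta$-linear. Let $B$ be the linear map given by Lemma~\ref{lem:linear}. Replacing $(\alpha,\beta)$ by $(\alpha+B^T,\beta-B)$ leaves $D_{ij}$ unchanged and makes $\|\beta(u)\|\leq C\eta L$. Since $|D_{ij}|\leq\eta$, also $\|\alpha(v)\|\leq C\eta L$. Summing over coordinate vectors,
\[
\sum_{p,q=1}^kD_{ij}(e_p,e_q)^2\leq2\sum_q\|\alpha(e_q)\|^2+2\sum_p\|\beta(e_p)\|^2\leq Ck\eps^2L^6.
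\]

\underline{Trace bound.} Let $M$ be the $nk\times nk$ matrix with entries $M_{ij}(e_p,e_q)$. We have $\tr M\geq nk/2$ and $\|M\|_2^2\leq2nk+Cn^2k\eps^2L^6$. The theorem follows from $2r\geq\rank M\geq(\tr M)^2/\|M\|_2^2$.
\end{proof}

\begin{remark}[Linear features]
Suppose $\phi$ and $\psi$ are linear on each block, but not necessarily equal. Then each error block has operator norm at most $\eps$, and the trace bound directly gives $r\geq ck\min\{n,\eps^{-2}\}$. So the construction needs both nonlinearity and indefiniteness.
\end{remark}

\section{Examples}\label{sec:ex}

Table~\ref{tab} combines our results with the upper bound~\eqref{eq:standard}. In its last column, $f$ is not affine, and either $K_f$ is PSD or $f$ is a polynomial. This covers the Gaussian and Cauchy kernels of any fixed bandwidth. The lower bounds in the first three rows of that column hold because each variety contains a linear space of dimension at least $\frac12\dim V$.

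\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Variety} & $\ip xy$ \textbf{or} $\|x-y\|^2$ & \textbf{Non-affine} $f$\\ \hline
$\R^k$ & $\Theta(1)$ & $\tilde\Theta(\eps^{-2})$\\ \hline
$\Blk_{n,k}$, with $1/\eps\leq n\leq e^{\eps k}$ & $\Theta(\eps^{-1})$ & $\tilde\Theta(\eps^{-2})$\\ \hline
$\Seg_{m_1,m_2}$, with $1/\eps\leq m_1\leq\eps^{C/\eps}m_2$ & $\Theta(\eps^{-1})$ & $\tilde\Theta(\eps^{-2})$\\ \hline
$\Seg_{m,m}$ and $\Ver_m$ & $\tilde\Theta(\eps^{-2})$ & $\tilde\Theta(\eps^{-2})$\\ \hline
\end{tabular}
\caption{The ratio $\rank_\eps(K,V)/\dim V$ for small $\eps$ and $\dim V\geq\eps^{-2}$. A tilde marks a gap of $\log^4(1/\eps)$ between the upper and lower bounds. Constants depend only on the kernel.}
\label{tab}
\end{table}

On the matrices $xx^T$, the linear kernel equals $\ip xy^2$, and these are the only points of $\Ver_m$ used in the proof of Theorem~\ref{thm:lower}. So the quadratic kernel on $\B^m$ has $\eps$-rank $\min\{m^2,m/\eps^2\}$, up to a factor $O(\log^4(1/\eps))$, for every $m$ and all small $\eps$. For this kernel, no interpolation between exact polynomial features and random features can gain more than that factor.

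\section{Discussion}\label{sec:disc}

\paragraph*{Which aspect ratio suffices?} On $\Seg_{m_1,m_2}$ with $m_1\geq\eps^{-2}$, our lower bounds for $\Klin$ give $m_2/\eps+m_1/\eps^2$ up to logarithms. The construction matches this only when $m_2/m_1$ is exponentially large in $1/\eps$. Is a polynomial aspect ratio enough?

\paragraph*{Unstructured sparsity?} Theorem~\ref{thm:lower} gives exponent two on $k$-sparse vectors for non-affine $f$. For the linear kernel on that variety, neither our construction nor our general lower bound settles the exponent.

\paragraph*{Are the logarithms real?} The loss in Theorem~\ref{thm:lower} arises when we pass from the error to its multilinear part. Since nonlinear features can gain a full factor $1/\eps$ elsewhere, a logarithmic gain on square matrices is conceivable.

\appendix
\section{Almost linear maps}\label{app:linear}

The proof below combines the dyadic estimate of Enflo, Lindenstrauss and Pisier~\cite{ELP} with the Gaussian argument behind Maurey's extension theorem~\cite{Mau}.

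\begin{proof}[Proof of Lemma~\ref{lem:linear}]
We may assume $\delta>0$. The odd part of $\phi$ is $\delta$-linear and lies within $\delta$ of $\phi$. So assume that $\phi$ is odd, and extend it to $\R^k$ by $\phi(tu)=t\phi(u)$. The defect $d(p,q)=\phi(p+q)-\phi(p)-\phi(q)$ is odd in $(p,q)$ and satisfies $\|d(p,q)\|\leq2\delta(\|p\|+\|q\|)$.

Let $N=2^h$ be the least power of two exceeding $kr$. Fix unit vectors $u_1,\dots,u_N$ and a probability vector $\lambda$. With independent standard Gaussians $g_l$, put
\[
X=\sum_lg_l\sqrt{\lambda_l}\,u_l,\qquad Y=\sum_lg_l\sqrt{\lambda_l}\,\phi(u_l).
\]
Add the terms of $X$ along a complete binary tree. This writes $\phi(X)-Y$ as a sum of defects, one for each internal node. The defects on a given level are independent and symmetric, and their second moments sum to at most $8\delta^2$. Hence $\|\phi(X)-Y\|_{L^2}\leq3h\delta$.

Since $(X,Y)$ is a centered Gaussian vector, the best predictor of $Y$ from $X$ is linear. Therefore
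\[
\inf_U\sum_l\lambda_l\|\phi(u_l)-Uu_l\|^2=\inf_U\E\|Y-UX\|^2\leq(3h\delta)^2.
\]
This holds for every $\lambda$, so the minimax theorem gives $\inf_U\max_l\|\phi(u_l)-Uu_l\|\leq3h\delta$.

Consequently, any $kr+1$ of the closed convex sets $\{U\in\R^{r\times k}:\|\phi(u)-Uu\|\leq4h\delta\}$, for $u\in S^{k-1}$, have a common point. The sets for $u=e_1,\dots,e_k$ have compact intersection. By Helly's theorem, all of the sets have a common point. Finally, $h\leq\log_2(2kr)$.
\end{proof}

\end{document}
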